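\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\indi}[1]{\mathbf{1}\{#1\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gt}{G_\tau}
\newcommand{\Ht}{H_\tau}
\newcommand{\Gh}{\hat G_\tau}
\newcommand{\Hh}{\hat H_\tau}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\hat\mu_n(f)-\mu(f)}

\title{Elementary Proofs of Hoeffding-Type and Bernstein-Type Inequalities under Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Goldberg's concentration inequalities for the inverse probability of censoring weighted (IPCW) mean. We first show that the rescaled estimation error obeys a recursion: each censoring shrinks it and adds a bounded, centered term. Hoeffding's lemma then yields one bound that implies both the standard and the data-dependent Hoeffding-type inequalities. We next derive the Bernstein-type inequality from the same recursion, after a necessary correction to the formula for its variance. No deviation inequality for the Kaplan--Meier estimator is assumed, and all constants are explicit and improved. We close with an application to empirical risk minimization.
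\end{abstract}

\section{Introduction}

The inequalities of Hoeffding and Bernstein control the error of a sample mean at every sample size. Hoeffding's uses only the range of the summands, while Bernstein's also uses their variance \citep{BLM13}. Many guarantees in statistical learning are built on them.

In survival analysis the sample mean is unavailable, since some failure times are censored. A common substitute is the IPCW mean, which divides each complete observation by a Kaplan--Meier estimate of its probability of being complete. Each weight depends on the whole sample, so the classical inequalities do not apply.

\citet[Theorems 2, 5 and 7]{Goldberg19} gave Hoeffding-type and Bernstein-type inequalities for this estimator. His argument compares the estimated weights with the true ones. The comparison rests on the Dvoretzky--Kiefer--Wolfowitz-type inequality for the Kaplan--Meier estimator of \citet{Bitouze99}, a substantial result of empirical process theory. Its universal constant $D_o$, studied by \citet{Wellner07}, enters all three bounds. Related finite-sample work includes \citet{Ausset19}, who treat covariate-dependent censoring by linearization and $U$-process bounds, and \citet{Cui26}, who treat the Kaplan--Meier estimator at a fixed time by counting-process martingales and influence functions.

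Here we prove the Hoeffding-type inequalities without comparing the two sets of weights at all. We condition on the failure times, the covariates and the sorted censoring times, and reveal in turn the subject to whom each censoring time belongs. A subject who is censored is then a uniform draw from the risk set, and Hoeffding's lemma applies. Three more textbook inequalities give the Bernstein-type bound.

Several ingredients are borrowed. Our weights are a rescaling of those in the redistribute-to-the-right algorithm of \citet{Efron67}; see \citet{Satten01} for the link between Kaplan--Meier and IPCW estimators. \citet{Mauro85} studied Kaplan--Meier integrals combinatorially in order to bound their expectation. Writing an IPCW error as a full-data error plus a censoring martingale is standard in asymptotic work \citep{Robins92,Bang00}. The use of $\cosh$ for two-sided martingale bounds appears in \citet{Pinelis94}, and our treatment of a random variance follows \citet{Fan15} and \citet{Howard21}. What we add is the observation that the rescaled error is a contraction with bounded noise, and the proofs that result.

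Section~\ref{sec:ipcw} defines the estimator and states the recursion. Section~\ref{sec:ineq} contains the inequalities, Section~\ref{sec:erm} an application, and Section~\ref{sec:end} some final remarks. The proofs are collected in the Appendix.

\section{The IPCW Estimator and a Recursion for Its Error}\label{sec:ipcw}

We first list the classical tools that we use. Hoeffding's lemma says that a centered variable $\xi$ with values in an interval of length $2M$ satisfies
\begin{equation}\label{eq:HL}
Ee^{\lambda\xi}\le e^{\lambda^2M^2/2},\qquad\lambda\in\mathbb{R}.
\end{equation}
This is all that the Hoeffding-type bound needs. For the Bernstein-type bound we also use the one-sided inequalities of Hoeffding and Bernstein: if $Y_1,\dots,Y_n$ are i.i.d.\ with values in $[0,a]$, then for $t,\eta>0$,
\begin{gather}
P\Big(\sum_i(Y_i-EY_i)\le-nt\Big)\le e^{-2nt^2/a^2},\label{eq:H}\\
P\Big(\sum_i(Y_i-EY_i)>\sqrt{2n\eta\,EY_1^2}+\frac{a\eta}{3}\Big)\le e^{-\eta}\label{eq:B}
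\end{gather}
\citep[Chapter 2]{BLM13}. The last tool is Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\eta$ with probability at most $e^{-\eta}$.

Let $(T_i,Z_i,C_i)$, $i=1,\dots,n$, be independent copies of $(T,Z,C)$, a failure time, a covariate vector and a nonnegative censoring time. The data are $U_i=\min\{T_i,C_i\}$, $\delta_i=\indi{T_i\le C_i}$ and $Z_i$. Write $G(t)=P(C>t)$, and let
\[
\hat G_n(t)=\prod_{s\le t}\Big(1-\frac{\#\{i:U_i=s,\ \delta_i=0\}}{\#\{i:U_i\ge s\}}\Big)
\]
be its Kaplan--Meier estimator, the product running over the observed censoring times. For a bounded measurable $f$, put $f_i=f(T_i,Z_i)$ and
\[
\mu(f)=Ef(T,Z),\qquad\hat\mu_n(f)=\frac1n\sum_{i:\,\delta_i=1}\frac{f_i}{\hat G_n(T_i-)}.
\]
The assumptions are those of \citet{Goldberg19}:
\begin{itemize}
\item[(A1)] $C$ and $(T,Z)$ are independent.
\item[(A2)] $0\le T\le\tau$ for a finite $\tau>0$, and $\Ht\equiv P(U\ge\tau)>0$.
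\item[(A3)] $P(T=C)=0$.
\end{itemize}
Set $\Gt=G(\tau-)$, $\Gh=\hat G_n(\tau-)$ and $\Hh=n^{-1}\#\{i:U_i\ge\tau\}$.

To order the censoring times even when they are tied, we realize them as $C_i=\inf\{t\ge0:G(t)\le V_i\}$, where the $V_i$ are i.i.d.\ uniform on $(0,1)$ and independent of the pairs $(T_i,Z_i)$. Thus $C_i\le t$ if and only if $V_i\ge G(t)$, and by (A1) the law of the data is unchanged. Let $\pi$ be the permutation that sorts the $V_i$ in decreasing order, and write $v_k=V_{\pi_k}$ and $c_k=C_{\pi_k}$, so that $c_1\le\dots\le c_n$. The risk set at step $k$ is
\[
R_k=\big\{i\notin\{\pi_1,\dots,\pi_{k-1}\}:T_i>c_k\big\},\qquad r_k=|R_k|.
\]
Call step $k$ \emph{active} if $\pi_k\in R_k$, that is, if subject $\pi_k$ is censored. Let $\cG_k$ be the $\sigma$-field generated by all the pairs $(T_i,Z_i)$, all of $v_1,\dots,v_n$, and $\pi_1,\dots,\pi_k$. The set $R_k$ is $\cG_{k-1}$-measurable.

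\begin{lem}\label{lem:rec}
Suppose that (A1)--(A3) hold.
\begin{enumerate}
\item Given $\cG_{k-1}$, step $k$ is active with probability $r_k/(n-k+1)$. Given also that it is active, $\pi_k$ is uniform on $R_k$.
\item Let $W_0=\sum_i(f_i-\mu(f))$. Put $W_k=W_{k-1}$ at an inactive step, and
\begin{equation}\label{eq:rec}
W_k=\Big(1-\frac1{r_k}\Big)W_{k-1}+\xi_k,\qquad\xi_k=\frac1{r_k}\sum_{i\in R_k}f_i-f_{\pi_k},
\end{equation}
at an active step. Then $W_n=n\Gh\,(\err)$ almost surely.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:rec}.

\section{Concentration Inequalities}\label{sec:ineq}

We state the two inequalities, check that they imply Goldberg's for every $D_o\ge0$, and then discuss the variance formula and the constants.

\subsection{Hoeffding-Type Inequality}

\begin{thm}\label{thm:H}
Suppose that (A1)--(A3) hold and $\|f\|_\infty\le M$, where $M>0$. For all $n\ge1$ and $\eta>0$,
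\[
P\Big(\frac{\sqrt n\,\Gh}{M}\,|\err|\ge2\sqrt\eta\Big)\le2e^{-\eta}.
\]
\end{thm}
The proof is in Appendix~\ref{app:H}.

The quantities $\Ht$, $\Hh$ and $\Gh$ are at most $1$, and $2<3/\sqrt2$. Hence Theorem~\ref{thm:H} gives at once
\begin{align*}
P\Big(\frac{\sqrt n\,\Ht\Gh}{M}|\err|\ge3\sqrt{\frac\eta2}+\frac{D_o}2\Big)&\le2e^{-\eta},\\
P\Big(\frac{\sqrt n\,\Hh\hat G_\tau^2}{M}|\err|\ge4\sqrt{2\eta}+3D_o\Big)&\le2e^{-\eta}.
\end{align*}
These are Theorems 2 and 5 of \citet{Goldberg19}, with $2$ replacing the factors $9/2$ and $11/2$ on the right.

\subsection{Bernstein-Type Inequality}

For $s\le\tau$ let $m(s)=E[f(T,Z)\mid T\ge s]$, and let $d\Lambda^C(s)=-dG(s)/G(s-)$ be the censoring hazard. Define
\begin{equation}\label{eq:sigma}
\sigma_f^2=\Var f(T,Z)+E\int_{[0,\tau]}\big(f(T,Z)-m(s)\big)^2\,\indi{T\ge s}\,\frac{d\Lambda^C(s)}{G(s)}.
\end{equation}
This is the asymptotic variance of the IPCW mean \citep{Bang00}, although our proof does not use that fact. Below, a threshold with a zero denominator is read as $+\infty$.

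\begin{thm}\label{thm:B}
Under the conditions of Theorem~\ref{thm:H}, for all $n\ge1$ and $\eta>0$,
\[
P\bigg(|\err|\ge\sqrt{\frac{2\sigma_f^2\eta}{n}}+\frac{4M\eta}{n}\Big(\frac1{\Gt}+\frac1{\Ht\Gh}\Big)\bigg)\le7e^{-\eta}.
\]
\end{thm}
The proof is in Appendix~\ref{app:B}.

Theorem 7 of \citet{Goldberg19} has $23/2$ in place of $7$, and the second term of its threshold is
\begin{equation}\label{eq:old}
\frac{M}{n\Ht}\bigg(2\eta+\frac{S_\tau+\hat S_\tau}{\Ht\Hh}\Big(3\sqrt{\frac\eta2}+2D_o\Big)\sqrt{2\eta}\bigg),
\end{equation}
where $S_\tau=P(T\ge\tau)$ and $\hat S_\tau$ is its Kaplan--Meier estimator. This is infinite if $\Hh=0$. Otherwise, the identities $\Ht=S_\tau\Gt$ and $\Hh=\hat S_\tau\Gh$ give
\[
\frac{S_\tau+\hat S_\tau}{\Ht\Hh}=\frac1{\Gt\Hh}+\frac1{\Ht\Gh}\ge\frac2{\Gh}.
\]
So \eqref{eq:old} is at least
\[
\frac{M\eta}{n\Ht}\Big(2+\frac6{\Gh}\Big)\ge\frac{4M\eta}{n\Ht}\Big(1+\frac1{\Gh}\Big)\ge\frac{4M\eta}{n}\Big(\frac1{\Gt}+\frac1{\Ht\Gh}\Big),
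\]
and Theorem~\ref{thm:B} implies that result, with the variance \eqref{eq:sigma}.

\subsection{Discussion}\label{sec:disc}

Equation (5) of \citet{Goldberg19} has $f(s,Z)$ where the integrand of \eqref{eq:sigma} has $f(T,Z)$. The change is necessary. Take $\tau=3$, $T$ uniform on $\{2,3\}$, $C$ uniform on $\{1,4\}$, and $f(t,z)=\indi{t=3}-\indi{t=2}$. Then $\hat\mu_n(f)$ is the average of a $\mathrm{Binomial}(n,1/2)$ number of independent signs, so $\sqrt n\,\hat\mu_n(f)$ converges in law to $N(0,2)$. Formula \eqref{eq:sigma} gives $2$, whereas the version with $f(s,Z)$ gives $1$. With the value $1$, letting $n\to\infty$ in the Bernstein-type inequality would yield
\[
P\big(|N(0,2)|>\sqrt{2\eta}\big)\le\tfrac{23}2e^{-\eta}.
\]
This fails for large $\eta$, since the left side is $e^{-\eta/2+o(\eta)}$.

The normalization by $\Gh$ is what makes the proof of Theorem~\ref{thm:H} short. In Efron's algorithm a censoring raises the weights of the subjects still at risk, so later increments grow by random amounts. We hold those weights at $1$ and lower the weights of the subjects who have already failed. The increments then have a fixed range. The only price is the factor $1-1/r_k$ in \eqref{eq:rec}, which moves the error toward zero.

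Our constants are not claimed to be optimal. Without censoring, Theorem~\ref{thm:H} has $2\sqrt\eta$ where Hoeffding's inequality has $\sqrt{2\eta}$.

\section{Application to Empirical Risk Minimization}\label{sec:erm}

Regard any response variable as a coordinate of $Z$, and write $x=(t,z)$. Let $\ell(x,s)\in[0,B]$ be a measurable loss that is $K$-Lipschitz in $s$, and put $\ell_f(x)=\ell(x,f(x))$. Suppose that the class $\F$ contains a finite $\varepsilon$-net of size $\mathcal N$ for the supremum norm, and that $\hat f$ minimizes $\hat\mu_n(\ell_f)$ over $\F$. The following is a counterpart of Lemma 9 of \citet{Goldberg19} whose right side can be computed from the data.

\begin{cor}\label{cor:erm}
Under (A1)--(A3), for every $\eta>0$, with probability at least $1-2e^{-\eta}$,
\[
\mu(\ell_{\hat f})-\inf_{f\in\F}\mu(\ell_f)\le\frac{2B}{\Gh}\sqrt{\frac{\eta+\log\mathcal N}{n}}+4K\varepsilon.
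\]
\end{cor}
The proof is in Appendix~\ref{app:erm}.

\section{Concluding Remarks}\label{sec:end}

One recursion yields both the Hoeffding-type and the Bernstein-type inequality for the IPCW mean, without empirical process theory or stochastic integration. We have not revisited the asymptotic results of \citet{Goldberg19} or his bound under bracketing entropy.

Two questions remain. The first is whether Theorem~\ref{thm:H} holds with the uncensored threshold $\sqrt{2\eta}$. The second is how to treat censoring that depends on covariates, when the censored subject is no longer uniform on the risk set.

\appendix
\section{Proofs}

We write $E_k^*$ for expectation given $\cG_{k-1}$ and given that step $k$ is active.

\subsection{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

The ranks of an i.i.d.\ uniform sample are uniformly distributed and independent of its order statistics. So $\pi$ is a uniform permutation independent of $\cG_0$. Given $\cG_{k-1}$, the label $\pi_k$ is therefore uniform on the $n-k+1$ unused labels, which include $R_k$. This proves the first part.

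For the second part, note that by (A1) and (A3), almost surely no $T_i$ equals any $C_j$. If $d$ subjects are censored at time $s$ and $y=\#\{i:U_i\ge s\}$, the corresponding active steps thus have $r_k=y,y-1,\dots,y-d+1$. Their factors $1-1/r_k$ multiply to $1-d/y$. Since every active step has $c_k<\tau$, we obtain
\begin{equation}\label{eq:KM}
\hat G_n(t-)=\prod_{k\text{ active},\ c_k<t}\Big(1-\frac1{r_k}\Big),\qquad\Gh=\prod_{k\text{ active}}\Big(1-\frac1{r_k}\Big).
\end{equation}

Give every subject the initial weight $1$. At an active step $k$, set the weight of $\pi_k$ to $0$ and multiply all weights outside $R_k$ by $1-1/r_k$. Because $R_{k+1}\subset R_k\setminus\{\pi_k\}$ for every $k$, the members of $R_k$ still have weight $1$ when step $k$ begins. For any numbers $g_i$, an active step therefore changes their weighted sum from $W$ to
\[
\Big(1-\frac1{r_k}\Big)\Big(W-\sum_{i\in R_k}g_i\Big)+\sum_{i\in R_k}g_i-g_{\pi_k}
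=\Big(1-\frac1{r_k}\Big)W+\frac1{r_k}\sum_{i\in R_k}g_i-g_{\pi_k}.
\]
Let $a_i$ be the final weights. The choice $g_i=f_i-\mu(f)$ gives $W_n=\sum_ia_i(f_i-\mu(f))$, and the choice $g_i=1$ gives $\sum_ia_i=n\Gh$.

A censored subject has $a_i=0$. An uncensored subject lies outside $R_k$ exactly when $c_k\ge T_i$, because if its label has already been used then $c_k\ge C_i\ge T_i$. By \eqref{eq:KM}, it has $a_i=\Gh/\hat G_n(T_i-)$. The denominator is positive, since $R_k$ contains both $i$ and $\pi_k$ at every active step with $c_k<T_i$. Hence $\sum_ia_if_i=n\Gh\,\hat\mu_n(f)$, and the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:H}}\label{app:H}

By Lemma~\ref{lem:rec}, under $E_k^*$ the variable $\xi_k$ is centered and lies in an interval of length $2M$, while $r_k$ and $W_{k-1}$ are fixed. Applying \eqref{eq:HL} with $\lambda$ and $-\lambda$,
\[
E_k^*\cosh(\lambda W_k)\le e^{\lambda^2M^2/2}\cosh\big(\lambda(1-1/r_k)W_{k-1}\big)\le e^{\lambda^2M^2/2}\cosh(\lambda W_{k-1}).
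\]
An inactive step changes nothing, so $E\cosh(\lambda W_k)\le e^{\lambda^2M^2/2}E\cosh(\lambda W_{k-1})$ for every $k$. Also $E\cosh(\lambda W_0)\le e^{n\lambda^2M^2/2}$, by \eqref{eq:HL} and independence. Thus, for $\lambda,x>0$,
\[
P(|W_n|\ge x)\le2e^{-\lambda x}E\cosh(\lambda W_n)\le2e^{n\lambda^2M^2-\lambda x}.
\]
Take $x=2M\sqrt{n\eta}$ and $\lambda=M^{-1}\sqrt{\eta/n}$, and recall that $W_n=n\Gh(\err)$.\qed

\subsection{Proof of Theorem~\ref{thm:B}}\label{app:B}

We may assume $\eta\ge1$, as otherwise $7e^{-\eta}>1$. Write $\Delta=\err$ and
\[
\gamma_k=\prod_{l\le k,\ l\text{ active}}\Big(1-\frac1{r_l}\Big),\qquad
\theta_k=\min\Big(\{1\}\cup\Big\{\frac{\gamma_l}{v_l}:l\le k,\ l\text{ active}\Big\}\Big).
\]
We shall prove that
\begin{gather}
P\bigg(\theta_n|\Delta|\ge\sqrt{\frac{2\sigma_f^2\eta}n}+\frac{4M\eta}{n\Gt}\bigg)\le3e^{-\eta},\label{eq:one}\\
P\Big(1-\theta_n>\frac2{\Ht}\sqrt{\frac\eta n}\Big)\le2e^{-\eta}.\label{eq:two}
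\end{gather}
The theorem follows by writing $|\Delta|=\theta_n|\Delta|+(1-\theta_n)|\Delta|$. Indeed, \eqref{eq:two} and Theorem~\ref{thm:H} bound the last term by $4M\eta/(n\Ht\Gh)$ outside an event of probability at most $4e^{-\eta}$.

\medskip\noindent\emph{Proof of \eqref{eq:one}.}
Put $b=2M/\Gt$. Let $Y_i=(f_i-m(C_i))^2/V_i^2$ if $\delta_i=0$, and $Y_i=0$ otherwise. A censored subject has $C_i<\tau$ and hence $V_i\ge\Gt$, so the $Y_i$ are i.i.d.\ with values in $[0,b^2]$. For $t<\tau$,
\[
E\big[V_1^{-2}\indi{C_1\le t}\big]=\int_{G(t)}^1\frac{dv}{v^2}=\frac1{G(t)}-1=\int_{[0,t]}\frac{d\Lambda^C(s)}{G(s)}.
\]
Conditioning on $(T_1,Z_1)$ shows that $EY_1$ is the second term of \eqref{eq:sigma}; by (A3) it does not matter whether the indicator there is $\indi{T>s}$ or $\indi{T\ge s}$. Thus $\Sigma=n\Var f_1+\sum_iY_i$ has mean $n\sigma_f^2$, and $EY_1^2\le b^2\sigma_f^2$. Put $w=\sigma_f\sqrt n+b\sqrt{\eta/2}$. Since $w^2=n\sigma_f^2+b\sigma_f\sqrt{2n\eta}+b^2\eta/2$, inequality \eqref{eq:B} gives
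\begin{equation}\label{eq:var}
P(\Sigma>w^2)\le e^{-\eta}.
\end{equation}

Now rescale the recursion. Let $\kappa_k=\theta_k/\gamma_k$, with $\kappa_k=0$ if $\gamma_k=0$ (in which case $\theta_k=0$), and let $Q_k=\kappa_kW_k$. Then $Q_0=W_0$, $Q_n=n\theta_n\Delta$, and $Q_k=Q_{k-1}$ at inactive steps. An active step with $r_l=1$ empties the risk set, so at any active step $k$ we have $\gamma_{k-1}>0$ and $\theta_{k-1}>0$. There \eqref{eq:rec} becomes
\[
Q_k=\frac{\theta_k}{\theta_{k-1}}Q_{k-1}+\kappa_k\xi_k,\qquad0\le\frac{\theta_k}{\theta_{k-1}}\le1,\qquad0\le\kappa_k\le\frac1{v_k}.
\]
Both coefficients are fixed under $E_k^*$. The variable $\zeta_k=\kappa_k(m(c_k)-f_{\pi_k})$ therefore satisfies
\[
\kappa_k\xi_k=\zeta_k-E_k^*\zeta_k,\qquad\zeta_k^2\le Y_{\pi_k}\le b^2.
\]

Fix $0<\lambda<1/b$ and put $\psi=\lambda^2/\{2(1-b\lambda)\}$. The power series of the logarithm gives $\log(1+\lambda z)\ge\lambda z-\psi z^2$ for $|z|\le b$. Hence
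\[
E_k^*\exp(\pm\lambda\zeta_k-\psi Y_{\pi_k})\le1\pm\lambda E_k^*\zeta_k\le\exp(\pm\lambda E_k^*\zeta_k),
\]
that is, $E_k^*\exp(\pm\lambda\kappa_k\xi_k-\psi Y_{\pi_k})\le1$. As in Appendix~\ref{app:H}, it follows that
\[
E_k^*\big[\cosh(\lambda Q_k)e^{-\psi Y_{\pi_k}}\big]\le\cosh(\lambda Q_{k-1}).
\]
At an inactive step $Y_{\pi_k}=0$, so $\cosh(\lambda Q_k)\exp(-\psi\sum_{l\le k}Y_{\pi_l})$ is a supermartingale for $(\cG_k)$. Since $|f_i-\mu(f)|\le b$, the exponential series gives $Ee^{\pm\lambda(f_i-\mu(f))}\le1+\psi\Var f_1$, and so $E\cosh(\lambda Q_0)\le e^{n\psi\Var f_1}$. We conclude that $E[\cosh(\lambda Q_n)e^{-\psi\Sigma}]\le1$, and therefore
\[
P\big(|Q_n|\ge x,\ \Sigma\le w^2\big)\le2e^{\psi w^2-\lambda x}.
\]
Choose $\lambda=(b+w/\sqrt{2\eta})^{-1}$ and $x=w\sqrt{2\eta}+b\eta=\sigma_f\sqrt{2n\eta}+2b\eta$. Then $\psi w^2=\lambda w\sqrt{\eta/2}$, and the exponent equals $-\eta$. Together with \eqref{eq:var}, this proves \eqref{eq:one}.

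\medskip\noindent\emph{Proof of \eqref{eq:two}.}
We may assume $4\eta\le n\Ht^2$, since otherwise the event is empty. Then $p=\sqrt{n\eta}\ge2\eta\ge2$. With $v_0=1$, define
\[
L_k=v_k^p\prod_{l\le k,\ l\text{ active}}\Big(1+\frac p{r_l}\Big),
\]
a discrete form of the usual exponential martingale of a counting process. Let $\mathcal H_k$ be generated by the pairs $(T_i,Z_i)$ and by $(v_l,\pi_l)_{l\le k}$, and write $j=n-k+1$. By Lemma~\ref{lem:rec}, the factor that step $k$ contributes to the product has mean at most $1+p/j$ given $\cG_{k-1}$, a $\sigma$-field that contains $\mathcal H_{k-1}$ and determines $v_k$. Given $\mathcal H_{k-1}$, the ratio $v_k/v_{k-1}$ is distributed as the maximum of $j$ independent uniform variables, so its $p$th moment is $(1+p/j)^{-1}$. Hence $L_k$ is a supermartingale for $(\mathcal H_k)$, with $L_0=1$.

Let $N=n\Hh$. By Ville's inequality and \eqref{eq:H}, outside an event of probability at most $e^{-\eta}+e^{-n\Ht^2/2}\le2e^{-\eta}$ we have
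\[
\max_kL_k\le e^\eta\qquad\text{and}\qquad N\ge n\Ht/2.
\]
Suppose that both hold. At an active step, $R_l$ contains $\pi_l$ and the $N\ge1$ subjects with $U_i\ge\tau$. The values $r_l$ at active steps are thus distinct integers in $[N+1,n]$. For $r\ge2$, using $p\ge2$,
\[
-\log\Big(1-\frac1r\Big)-\frac1p\log\Big(1+\frac pr\Big)\le\frac1{r-1}-\frac1r+\frac p{2r^2}\le p\Big(\frac1{r-1}-\frac1r\Big).
\]
Summing over the active steps $l\le k$ and using $\eta/p=p/n$, we get for every $k$
\[
\log\frac{v_k}{\gamma_k}\le\frac{\log L_k}p+p\Big(\frac1N-\frac1n\Big)\le\frac pN\le\frac2{\Ht}\sqrt{\frac\eta n}.
\]
As $1-\theta_n\le-\log\theta_n$, this proves \eqref{eq:two}.\qed

\subsection{Proof of Corollary~\ref{cor:erm}}\label{app:erm}

The bound is trivial when $\Gh=0$. When $\Gh>0$, the identity $\sum_ia_i=n\Gh$ of Appendix~\ref{app:rec} shows that $\hat\mu_n$ is an average with nonnegative weights summing to one. Apply Theorem~\ref{thm:H} to $\ell_f-B/2$, with $M=B/2$ and $\eta+\log\mathcal N$ in place of $\eta$, and take a union bound over the net. Replacing $f\in\F$ by its nearest net point changes each of $\hat\mu_n(\ell_f)$ and $\mu(\ell_f)$ by at most $K\varepsilon$. So with probability at least $1-2e^{-\eta}$,
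\[
\sup_{f\in\F}|\hat\mu_n(\ell_f)-\mu(\ell_f)|\le\frac B{\Gh}\sqrt{\frac{\eta+\log\mathcal N}n}+2K\varepsilon.
\]
The excess risk of $\hat f$ is at most twice this supremum.\qed

\end{document}
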